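# Optimal Evaluation Complexity of Variational Quantum Algorithms under Static and Drifting Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum algorithms (VQA) minimize an objective that can only be measured with random noise and systematic bias. Kungurtsev, Korpas, Marecek and Zhu bounded the iteration complexity of zero-order methods in this setting, up to an error floor caused by the bias. We determine how many evaluations are needed to reach a given gradient norm of a smooth nonconvex objective. Under a polylogarithmic condition on the dimension, our upper and lower bounds match in all parameters, up to absolute constants in the prefactor and in one exponent.

The answer depends on whether the device has memory. A drifting bias *multiplies* the unbiased complexity by a factor exponential in the squared normalized bias. A static bias acts like additional variance, plus an *additive* exponential term with no dimension prefactor. The two complexities can differ by a power of the dimension.

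## 1 Introduction

In a VQA, a classical optimizer tunes the $p$ parameters of a quantum circuit from measured values of an objective $f$. Popular optimizers, such as SPSA [2] and the two-point approximation [3], form gradient estimates from differences of these values. Repetition averages out shot noise, but it does not remove gate and read-out errors.

Kungurtsev et al. [1] model this by a centered error of variance $\sigma^2$ and a bias of size at most $b$. They bound the expected squared gradient norm by a decaying term plus a floor. This leaves open how much work the bias really costs, and whether it matters that the device changes during a run.

**Our contribution.** We answer both questions. With the notation of Table 1, the number of evaluations needed for $\mathbb E\|\nabla f\|^2\le\epsilon^2$ is

$$
Q_{\rm stat}\asymp T\Big[p\,(A+\lambda)+A\,e^{\Theta(\lambda)}\Big],
\qquad
Q_{\rm drift}\asymp T\,p\,A\,e^{\Theta(\lambda)} \tag{1}
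$$

for static and drifting devices, respectively. The static rate is attained by a new method that takes two-point differences around randomly displaced centers.

Section 2 reviews earlier guarantees. Section 3 presents the methods and theorems, and Section 4 discusses their limits. The proofs are in the Appendix.

| Quantity | Description |
|---|---|
| $L,\ D$ | Lipschitz constant of $\nabla f$, initial gap |
| $T=LD/\epsilon^2$ | iteration count of exact gradient descent |
| $\tau=\epsilon^2/(L\sqrt p)$ | critical error size |
| $A=1+\sigma^2/\tau^2$ | variance factor |
| $\lambda=b^2/\tau^2$ | squared normalized bias |

*Table 1: Frequent notation. The letter $C$ denotes absolute constants, which may change from line to line.*

## 2 Background

### 2.1 Variational Quantum Algorithms

The objective is $f(\theta)=\langle\psi_0|U^\dagger(\theta)OU(\theta)|\psi_0\rangle$, where $U(\theta)$ is a product of gates $W_ie^{-\mathrm i\theta_iH_i}$. It is smooth, bounded and usually nonconvex. As in the main theorems of [1], we treat it as a smooth black box.

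### 2.2 A Review of Guarantees with Biased Evaluations

The two-point theorem of [1], with perturbation size $c$, has the floor $2b^2/c^2+\frac12c^2L(p+3)^3$. For $L=1$ this is at best of order $p^{3/2}b$. The SPSA theorem there has a similar form and also assumes bounded third derivatives. Coordinate differences give a floor of order $pLb$ [4].

Another line of work asks for the largest tolerable error. Risteski and Li [5] treat convex functions, and Jin et al. [6] treat approximate local minima of nonconvex ones. Both locate the threshold for polynomial budgets up to logarithms.

The closest recent results concern convex problems. Pasechnyuk-Vilensky et al. [7] consider a fixed error function, and Loginov et al. [8] allow adaptive errors. For a budget $Q$, both determine the threshold in their main regimes up to a factor of about $\sqrt{\log Q}$. In our problem, the difference between static and drifting bias appears inside a window of this size.

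### 2.3 A Review of Guarantees without Bias

With centered noise, the upper bound of order $p^2\epsilon^{-6}$ is known [9]. Lower bounds for stationarity build on the chains of Carmon et al. [10] and Arjevani et al. [11]. Xia and Yuan [12] show that $\Omega(pT)$ exact values are needed when $p\gtrsim T\log T$. They attach a direction-estimation task to each link of a chain, and we follow that general plan.

## 3 New Complexity Results

The $k$-th evaluation, at a point $\theta_k$, returns $F=f(\theta_k)+r_k+b_k$. Let $\mathcal G_k$ contain everything up to the choice of $\theta_k$, including all random numbers drawn so far.

**Assumption 3.1.** $\mathbb E[r_k\mid\mathcal G_k]=0$, $\mathbb E[r_k^2\mid\mathcal G_k]\le\sigma^2$, and $|b_k|\le b$ almost surely.

**Assumption 3.2.** The gradient of $f:\mathbb R^p\to\mathbb R$ is $L$-Lipschitz, and $f(0)-\inf f\le D$.

A device is *static* if the conditional law of $(r_k,b_k)$ given $\mathcal G_k$ is a fixed function of $\theta_k$. This is the state-dependent noise distribution of [1]. A *drifting* device is any device satisfying Assumption 3.1.

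Let $Q_{\rm stat}$ and $Q_{\rm drift}$ be the least budgets with which a randomized algorithm returns $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$, for every such $f$ and every device of the given type. The algorithm knows $p,L,D,\sigma,b,\epsilon$.

### Non-Asymptotic Guarantees

Fix a small absolute constant $\kappa\in(0,1)$ and set

$$
c=\frac{\kappa\tau}{\epsilon},\qquad q=\max\Big\{2,\Big\lceil\frac\lambda{\kappa^4}\Big\rceil\Big\},\qquad \bar A=\Big\lceil\frac A{\kappa^4}\Big\rceil,\qquad n=\lceil e^q\rceil .
$$

All measurements are differences $y(\theta,u)=[F(\theta+cu)-F(\theta-cu)]/(2c)$. Let $a_n$ be the expected maximum of $n$ independent standard normals.

*Selection at $\theta$.* Draw $u_1,\dots,u_n\sim N(0,I_p)$. For each $i$, average $n\bar A$ measurements of $y(\theta,u_i)$. Return $u_i/a_n$ for the first index with the largest average. This is the selection step of an evolution strategy [13].

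*Direction for a drifting device.* Let $w$ be the average of $\lceil Cp\rceil$ selections.

*Direction for a static device.* Put $n_0=\lceil Cq\rceil$, $n_1=\lceil Cq^2\sqrt p\rceil$, $n_2=p\lceil\bar A/q\rceil$ and $w_1=0$. For $j=1,\dots,n_0$:

1. Let $z_j$ be the average of $n_1$ fresh selections at $\theta$.
2. Draw $t_j$ uniformly from $[0,\sqrt q]$ and put $x_j=t_j(z_j-w_j)$.
3. Let $G_j$ be the average of $y(\theta+cx_j,u)\,u$ over $n_2$ fresh vectors $u\sim N(0,I_p)$.
4. Let $w_{j+1}$ be the projection of $w_j+\sqrt2\,G_j\big/\big(\sum_{i\le j}\|G_i\|^2\big)^{1/2}$ onto the unit ball, with $0/0=0$.

Let $w$ be the average of $w_1,\dots,w_{n_0}$.

*Update.* Put $e=w/\|w\|$, or any unit vector if $w=0$. Let $\hat d$ be the average of $\bar A$ measurements of $y(\theta,\sqrt p\,e)/\sqrt p$. Move to $\theta-\hat d\,e/L$.

The method starts at $0$ and performs $K=\lceil128T\rceil$ updates. It returns one of its first $K$ iterates, chosen uniformly.

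**Theorem 3.1.** *There is an absolute constant $C_*$ such that, under Assumptions 3.1 and 3.2, if $T\ge1$ and $\epsilon^2\ge C_*Lb$, then:*

1. $Q_{\rm stat}\le C_*\,T\,\big[p(A+\lambda)+Ae^{C_*\lambda}\big]$.
2. $Q_{\rm drift}\le C_*\,T\,p\,A\,e^{C_*\lambda}$.

The static method uses only about $\sqrt p$ of the expensive selections. The error of $z_j$ can therefore be long, but it is spread over many directions. Once it is added to a Gaussian perturbation, a fixed bias function can barely detect it. The bias then behaves as if the centers lay on an error-free segment, along which its slope averages to almost zero. The combination of a random point on a segment with a regret bound is borrowed from [14].

To state the result in the form used in [1], note that $e^{C_*\lambda}\le2p$ once $\epsilon^2\ge CLb\sqrt{p/\log 2p}$. Hence $Q$ evaluations of a static device give

$$
\mathbb E\|\nabla f(\hat\theta)\|^2\le C\left[\frac{pLD}{Q}+\Big(\frac{p^2L^3D(\sigma^2+b^2)}{Q}\Big)^{1/3}+Lb\sqrt{\frac{p}{\log 2p}}\right]. \tag{2}
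$$

If $T<1$, return $0$ and use $\|\nabla f(0)\|^2\le2LD$.

### Matching Lower Bounds

**Theorem 3.2.** *There is an absolute constant $C_*$ such that, if $T\ge C_*$, $p\ge C_*\log^2(TA)$ and $\epsilon^2\ge Lb/4$, then:*

1. $Q_{\rm stat}\ge C_*^{-1}\,T\,\big[p(A+\lambda)+Ae^{\lambda/C_*}\big]$.
2. $Q_{\rm drift}\ge C_*^{-1}\,T\,p\,A\,e^{\lambda/C_*}$.

The remaining range of $\epsilon$ is settled by the usual hiding argument [5, 6], applied to a one-layer circuit.

**Proposition 3.3.** *Let $T\ge8$. Then $Q_{\rm stat}\ge e^{\lambda/32}/8$, and $Q_{\rm stat}=\infty$ if $\epsilon^2\le Lb/4$. Both statements hold already for circuits with one rotation on each of $p$ qubits.*

### Discussion and Comparison

1. Bound (2) lowers the dimension factor in the floor of [1] from $p^{3/2}$ to $\sqrt{p/\log 2p}$. Formula (1) gives the price of every smaller target, down to order $Lb$.
2. For $\lambda\le1$, neither type of bias changes the order of the complexity.
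3. For $1\le\lambda\le(\log p)/C$, a static bias costs as much as replacing $\sigma^2$ by $\sigma^2+b^2$. A drifting bias costs a factor $e^{\Theta(\lambda)}$. At the upper end of this range, $Q_{\rm drift}/Q_{\rm stat}\ge p^{\Omega(1)}$. To our knowledge, this separation and the joint dependence on bias in (1) are new.
4. The decaying terms of the two-point bound are printed in [1] without a dimension factor. The proof of Theorem 3.2 shows that such a factor is necessary, so item 1 compares only the floors.

## 4 A Discussion and Conclusion

The size of the bias alone does not determine the cost of optimization. Stability of the device can save a polynomial factor in the number of parameters, even if the bias is never estimated.

The results have limits. The constants in the exponents of Theorems 3.1 and 3.2 differ, and Theorem 3.2 excludes very small dimensions. Its hard instances are general smooth functions with worst-case noise laws. For actual circuits we prove only the lower bound of Proposition 3.3. We have not optimized constants or tested the methods numerically.

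## Appendix: Proofs of Theoretical Results

We use five standard facts. Here $u\sim N(0,I_p)$.

- **(F1)** [15] For $R\in C^1$ and $r\ge2$, $\|R(u)-\mathbb ER(u)\|_{L^r}\le\frac\pi2\sqrt r\,(\mathbb E\|\nabla R(u)\|^r)^{1/r}$.
- **(F2)** [16] For $n\ge2$, $a_n\asymp\sqrt{\log n}$, and the largest modulus of $n$ standard normals has sub-Gaussian norm at most $C\sqrt{\log n}$. Also $\Pr(|\|u\|-\sqrt p|>t)\le2e^{-t^2/C}$ and $\Pr(u_1/\|u\|>t)\le2e^{-pt^2/C}$.
- **(F3)** [17] Step 4 of the static method ensures $\sum_j\langle G_j,v-w_j\rangle\le(8\sum_j\|G_j\|^2)^{1/2}$ for all $\|v\|\le1$.
- **(F4)** [18] Suppose a law has a log-concave density relative to the standard Gaussian on an affine subspace. Then every linear functional of norm at most 1 has variance at most 1.
- **(F5)** [19] For Lipschitz $h$, $\operatorname{Ent}(h(u)^2)\le2\,\mathbb E\|\nabla h(u)\|^2$.

### A.1 Proof of Theorem 3.1

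In this subsection the constants $C$ do not depend on $\kappa$. Put $\delta=\kappa\epsilon=Lc\sqrt p$ and assume $\epsilon^2\ge Lb/\kappa^2$. Then $q\le2p$, $b/c\le\delta\sqrt q$ and $\sigma^2/c^2\le\delta^2\bar A$. We decompose

$$
y(\theta,u)=\langle\nabla f(\theta),u\rangle+R(u)+\text{bias}+\text{noise}. \tag{3}
$$

The bias is at most $\delta\sqrt q$ in modulus. The noise is conditionally centered, with second moment at most $\delta^2\bar A$. The remainder $R$ is odd, and

$$
\|\nabla R(u)\|=\big\|\tfrac12\nabla f(\theta+cu)+\tfrac12\nabla f(\theta-cu)-\nabla f(\theta)\big\|\le\delta\|u\|/\sqrt p .
$$

By (F1) and (F2),

$$
\|R(u)\|_{L^r}\le C\delta\sqrt r\qquad(2\le r\le4p). \tag{4}
$$

Below, $g=\nabla f(\theta)$, and expectations are conditional on the past.

**Lemma A.1.** *Suppose every direction satisfies*

$$
\mathbb E\|w\|^2\le4,\qquad \mathbb E\langle g,w\rangle\ge\tfrac12\|g\|-C\delta. \tag{5}
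$$

*Then, for small enough $\kappa$, the output satisfies $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$.*

**Proof.** Let $d=\langle g,e\rangle$. By (3), $\mathbb E(\hat d-d)^2\le(\frac12+\sqrt2+1)^2\delta^2\le9\delta^2$. Smoothness gives

$$
f(\theta-\hat de/L)\le f(\theta)-\frac{d^2-(\hat d-d)^2}{2L}.
$$

By Cauchy–Schwarz, $\frac12\|g\|-C\delta\le\mathbb E[d\|w\|]\le2(\mathbb Ed^2)^{1/2}$. Thus $\|g\|^2\le32\,\mathbb Ed^2+C\delta^2$. Summing over the iterations gives $\mathbb E\|\nabla f(\hat\theta)\|^2\le64LD/K+C\kappa^2\epsilon^2\le\epsilon^2$. ∎

**Lemma A.2.** *For any device, a selection $v$ costs $2n^2\bar A$ evaluations and satisfies*

$$
\|\mathbb Ev\|\le1,\qquad \langle g,\mathbb Ev\rangle\ge\|g\|-C\delta,\qquad \mathbb Ee^{\langle x,v-\mathbb Ev\rangle}\le e^{C\|x\|^2}\quad\text{for all }x.
$$

**Proof.** For a unit vector $e$ we have $\langle e,v\rangle\le\max_i\langle e,u_i\rangle/a_n$, which gives the first claim. The bound $|\langle e,v\rangle|\le\max_i|\langle e,u_i\rangle|/a_n$ and (F2) give the third.

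Let $\xi_i$ be the $i$-th average minus $\langle g,u_i\rangle$. Then

$$
a_n\langle g,v\rangle\ge\max_i\langle g,u_i\rangle-2\max_i|\xi_i|.
$$

Each averaged noise has second moment at most $\delta^2/n$. With (4), this gives

$$
\mathbb E\max_i|\xi_i|\le n^{1/q}C\delta\sqrt q+\delta\sqrt q+\delta\le C\delta a_n,
$$

and the second claim follows. ∎

**Drifting devices.** An average of $N$ selections is an average of conditional means plus an average of martingale differences. By Lemma A.2, $\mathbb E\|w\|^2\le2+Cp/N$ and $\mathbb E\langle g,w\rangle\ge\|g\|-C\delta$. So (5) holds for $N=\lceil Cp\rceil$. An iteration costs at most $Cp\bar Ae^{2q}$ evaluations, and $q\le2+\lambda/\kappa^4$. This proves part 2.

For static devices we need the following lemma. Its proof uses the $\chi^2$ computation for Gaussian mixtures [20].

**Lemma A.3.** *Let $\beta:\mathbb R^p\to[-B,B]$ be measurable and $\bar\beta(x)=\mathbb E\beta(x+u)$. Suppose $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{\nu\|x\|^2/2}$ for all $x$, where $p\nu^2\le\frac12$. Then for every $x$,*

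$$
\|\mathbb E\nabla\bar\beta(x+\zeta)-\nabla\bar\beta(x)\|\le B\big(\sqrt{2p}\,\nu+\sqrt\nu\big).
$$

**Proof.** Take $u$ independent of $\zeta$, and let $\ell$ be the density of $u+\zeta$ relative to the law of $u$. With $\zeta'$ an independent copy of $\zeta$,

$$
\mathbb E\ell(u)^2=\mathbb Ee^{\langle\zeta,\zeta'\rangle}\le\mathbb Ee^{\nu\|\zeta\|^2/2}=\mathbb Ee^{\sqrt\nu\langle\zeta,u\rangle}\le(1-\nu^2)^{-p/2}\le1+2p\nu^2 .
$$

We have $\nabla\bar\beta(x)=\mathbb E[\beta(x+u)u]$. Hence the component of the difference along a unit vector $e$ equals

$$
\mathbb E\big[\beta(x+u)\langle e,u\rangle(\ell(u)-1)\big]-\mathbb E\big[\beta(x+\zeta+u)\langle e,\zeta\rangle\big].
$$

Apply Cauchy–Schwarz to both terms. ∎

**Static devices.** Selections at $\theta$ are now i.i.d. Call their mean $\bar v$. Let $c\,\beta(x)$ be the mean error of an evaluation at $\theta+cx$, so that $|\beta|\le\delta\sqrt q$. Symmetry of $u$ and Gaussian integration by parts give

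$$
\mathbb E[G_j\mid x_j]=\mathbb E_u\nabla f(\theta+c(x_j+u))+\nabla\bar\beta(x_j). \tag{6}
$$

Condition on the rounds before $j$ and put $h=\bar v-w_j$, so $\|h\|\le2$. Then $x_j=t_jh+\zeta$ with $\zeta=t_j(z_j-\bar v)$. By Lemma A.2 and the choice of $n_1$, given $t_j$ the vector $\zeta$ satisfies the hypothesis of Lemma A.3 with $\nu=1/(q\sqrt p)$. We obtain three estimates.

- We have $\mathbb E\|x_j+u\|^2\le4q+p\nu+p\le10p$. So the first term of (6) has mean within $4\delta$ of $g$.
- By Lemma A.3, replacing $\nabla\bar\beta(x_j)$ by $\nabla\bar\beta(t_jh)$ changes the mean by at most $2\delta$.
- Integration over $t_j$ gives $|\mathbb E\langle\nabla\bar\beta(t_jh),h\rangle|=|\bar\beta(\sqrt q\,h)-\bar\beta(0)|/\sqrt q\le2\delta$.

Together they yield

$$
\mathbb E\langle G_j,\bar v-w_j\rangle\ge\langle g,\bar v-w_j\rangle-14\delta. \tag{7}
$$

Given $x_j$, the $n_2$ terms of $G_j$ are i.i.d. By (3) and (4), each has second moment at most

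$$
Cp\big(\|\nabla f(\theta+cx_j)\|^2+\delta^2q+\delta^2\bar A\big).
$$

Since $n_2\ge p\max\{1,\bar A/q\}$ and $\|\nabla\bar\beta\|\le\delta\sqrt q$, this and (6) give $\mathbb E\|G_j\|^2\le C_0(\|g\|^2+q\delta^2)$ for an absolute $C_0$.

Take $n_0\ge32C_0q$. Averaging (7) over $j$ and applying (F3) gives

$$
\langle g,\bar v\rangle-\mathbb E\langle g,w\rangle\le14\delta+\sqrt{8C_0(\|g\|^2+q\delta^2)/n_0}\le\tfrac12\|g\|+15\delta .
$$

Since $\|w\|\le1$, Lemma A.2 now gives (5). One iteration costs

$$
n_0(2n_1n^2\bar A+2n_2)+2\bar A\le C\big[\sqrt p\,q^3e^{2q}\bar A+p(q+\bar A)\big]
$$

evaluations. Finally, $\sqrt p\,q^3e^{2q}\le p+e^{10q}$, which proves part 1. ∎

### A.2 A Linear Guessing Game

Let $g\sim N(0,I_m)$. In round $k$, a player chooses $u_k$ and $w_k$ in the unit ball. The player *wins* if $\langle g,w_k\rangle>\sqrt m/9$, and receives a noisy answer $Y_k$ for $X_k=\langle g,u_k\rangle$.

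A *channel* produces the answers. For each fixed $g$ it must satisfy Assumption 3.1 with parameters $(\bar\sigma,\bar b)$. It *resists for $M$ rounds* if no player wins within $M$ rounds with probability above $1/2$. In the channels below, a round with $u_k=0$ does not affect later answers, so the player may also skip a query.

**Lemma A.4.** *There is an absolute $c_0\in(0,1)$ such that, if $m\ge1/c_0$ and $M\le e^{c_0m}$, some channel resists for $M$ rounds in each of these cases:*

- *(a) $M\le c_0\,m\,(1+\bar\sigma^2)\,e^{\bar b^2/4}$;*
- *(b) $M\le c_0\,(1+\bar\sigma^2)\,e^{\bar b^2/4}$;*
- *(c) $M\le c_0\,m\max\{1,\bar\sigma^2,\bar b^2\}$.*

*In cases (b) and (c) the channel is static.*

**Proof.** We may assume that the player is deterministic.

**(a)** The channel uses the random masking of [11] around a moving center $\mu_k$. Put

$$
d_k=\operatorname{sign}(X_k-\mu_k)\,\big(|X_k-\mu_k|-\bar b\big)_+,\qquad \pi_k=1-e^{-d_k^2/\bar\sigma^2},
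$$

with $\pi_k=\mathbf 1\{d_k\ne0\}$ if $\bar\sigma=0$. Draw $I_k\sim\text{Bernoulli}(\pi_k)$ and answer $\mu_k+I_kd_k/\pi_k$, where $0/0=0$. The mean $\mu_k+d_k$ is within $\bar b$ of $X_k$. The variance is $d_k^2(1-\pi_k)/\pi_k\le\bar\sigma^2$.

Call round $i$ *revealed* if $I_i=1$, and let $\mathcal F_k$ be generated by $(I_i,I_iX_i)_{i\le k}$. Let $\gamma_k$ be the standard Gaussian conditioned on the revealed linear equations. Define $\mu_{k+1}$ as the mean of $\langle\cdot,u_{k+1}\rangle$ under the probability measure proportional to

$$
\prod_{i\le k,\ I_i=0}(1-\pi_i(g))\;\gamma_k(dg). \tag{8}
$$

If this measure has zero mass, put $\mu_{k+1}=0$.

Let $\eta=\frac12e^{-\bar b^2/4}/(1+\bar\sigma^2)$. Compare the true law $P$ with the law $P_0$ under which the $I_k$ are i.i.d. Bernoulli$(\eta)$ and independent of $g$. The likelihood ratio after $k$ rounds is

$$
\Lambda_k=\prod_{i\le k}\Big(\frac{\pi_i}\eta\Big)^{I_i}\Big(\frac{1-\pi_i}{1-\eta}\Big)^{1-I_i}.
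$$

Under $P_0$, the law of $g$ given $\mathcal F_k$ is $\gamma_k$. The revealed factors of $\Lambda_k$ are $\mathcal F_k$-measurable. By Bayes' formula, (8) is therefore the posterior under $P$.

Each $1-\pi_i$ is log-concave in $g$. So (F4) applies to the posterior and all its exponential tilts, and $X_k-\mu_k$ is conditionally sub-Gaussian with variance proxy 1. Hence

$$
P(|d_k|>t\mid\mathcal F_{k-1})\le2e^{-\bar b^2/2}e^{-t^2/2}\qquad(t\ge0).
$$

Since $\pi_k\le\min\{\mathbf 1\{d_k\neq0\},d_k^2/\bar\sigma^2\}$, it follows that

$$
\mathbb E[\pi_k^2\mid\mathcal F_{k-1}]\le e^{-\bar b^2/2}\min\{2,16/\bar\sigma^4\}\le144\eta^2. \tag{9}
$$

The factor $(\pi_k/\eta)^{I_k}$ is $\mathcal F_k$-measurable, and by (9) its conditional mean is at most $1+144\eta$. Therefore

$$
\mathbb E_0\Lambda_M^2=\mathbb E\Lambda_M\le\Big(\frac{1+144\eta}{1-\eta}\Big)^M\le e^{146\eta M}.
$$

Under $P_0$, fix the coins and let $N=\sum_kI_k$. Orthonormalize the directions revealed before round $k$, followed by $w_k$. Each resulting vector depends only on the coordinates of $g$ along the earlier ones. So $\langle g,w_k\rangle^2$ is stochastically dominated by $\chi^2_{N+1}$, and

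$$
\mathbb E_0e^{\langle g,w_k\rangle^2/4}\le\mathbb E_02^{(N+1)/2}\le\sqrt2\,e^{\eta M}.
$$

Cauchy–Schwarz, Markov's inequality and a union bound give, for small $c_0$,

$$
P(\text{win})^2\le\mathbb E_0\Lambda_M^2\cdot P_0(\text{win})\le\sqrt2\,M\,e^{147\eta M-m/324}\le\tfrac14 .
$$

**(b)** Use the same rule with $\mu_k=0$. All answers are zero until the first revealed round, so until then the queries form a fixed sequence. For a fixed query, the computation in (9) gives $\mathbb E\pi_k\le12\eta$. The winning probability is thus at most $M(12\eta+e^{-m/162})\le\frac12$.

**(c)** Let $a=\max\{\bar\sigma,\bar b\}$. If $a\le1$, answer exactly, which is channel (a) with both parameters zero.

Otherwise add independent noise with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. It counts as $r_k$ if $a=\bar\sigma$, and as $b_k$ otherwise. Its Fisher information is $\pi^2/a^2$.

Let $\mathcal L(y\mid g)$ be the likelihood of all answers. As in [21], apply (F5) to $g\mapsto\sqrt{\mathcal L(y\mid g)}$ and integrate over $y$. The scores of different rounds are orthogonal, so the mutual information satisfies

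$$
I(g;Y)\le\tfrac12\mathbb E\|\nabla_g\log\mathcal L\|^2\le\frac{\pi^2M}{2a^2}\le5c_0m .
$$

If $g$ and $Y$ were independent, the winning probability would be at most $Me^{-m/162}$. Data processing (Fano's inequality) gives

$$
P(\text{win})\le\frac{5c_0m+\log2}{m/162-c_0m}\le\tfrac12 .\qquad∎
$$

### A.3 The Hard Objective

We build a function that forces about $2^J$ guessing games to be played in order, all in the same block of coordinates. The map $\rho$ below, and its pairing with a confining term, follow [10, 12].

Write $z=(z_0,\dots,z_J)$ with $z_0\in\mathbb R^m$ and $z_j\in\mathbb R^{m'}$ for $j\ge1$. Let $\rho(x)=x/\sqrt{1+\|x\|^2}$. Fix a smooth nondecreasing $\phi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, and let $\chi=1-\phi$. Put $W_0=6$, $H_0=120$ and, for $j\ge1$,

$$
W_j=\frac{2^j}{j^4},\qquad V_j=\frac{2^j}{j^2},\qquad U_j=6\sum_{i=0}^{j-1}W_i,\qquad H_j=2H_{j-1}+20W_j .
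$$

Then $120\cdot2^j\le H_j\le142\cdot2^j$.

Take a complete binary tree of height $J$, with leaves at height 0. Each node $a$ of height $j$ carries a vector $v_a$ in block $j$, with $8\le\|v_a\|\le10$. Let $s_a(z)=\langle v_a,\rho(z_j/W_j)\rangle$.

For a leaf, set $f_a=W_0(10-s_a)$. For a node with left child $a0$ and right child $a1$, set $f_a=\Psi_j(s_a,f_{a0},f_{a1})$, where

$$
\begin{aligned}
\Psi_j(s,x,y)={}&\chi(s-2)\,x+\chi(s-3)H_{j-1}+\phi(s-3)\,y\\
&+W_j\Big[10-s+(10+s)\,\chi(s-1)\,\phi\Big(\frac{x-U_j}{V_j}\Big)\Big].
\end{aligned}
$$

For $s\le1$, the last term hides $s$ until the left child has a small value. As $s$ then grows, the left child fades out and the right child fades in. By induction, $0\le f_a\le H_j$. Finally, let

$$
\Phi(z)=f_{\rm root}(z)+\sum_{j=0}^JW_j\Big(\sqrt{1+\|z_j/W_j\|^2}-1\Big).
$$

**Lemma A.5.** *We have $\Phi\ge0$, $\Phi(0)\le142\cdot2^J$, and $\|\nabla^2\Phi\|\le C_\Phi$ for an absolute $C_\Phi\ge1$.*

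**Proof.** Only the last claim needs proof. For $|s|\le10$ and $x,y\in[0,H_{j-1}]$, the derivatives $\partial_x\Psi_j$ and $\partial_y\Psi_j$ are nonnegative, with sum at most $1+Cj^{-2}$. Moreover,

$$
|\partial_s\Psi_j|,\,|\partial_s^2\Psi_j|\le C2^j,\qquad|\partial_s\partial_x\Psi_j|,\,|\partial_s\partial_y\Psi_j|\le C,\qquad|\partial_x^2\Psi_j|\le C2^{-j},
$$

and the other second derivatives vanish. Also $\|\nabla s_a\|\le C/W_j$ and $\|\nabla^2s_a\|\le C/W_j^2$.

Let $\Gamma_j$ and $\Theta_j$ be the suprema of $\|\nabla f_a\|$ and $\|\nabla^2f_a\|$ at height $j$. The chain rule gives

$$
\Gamma_j\le(1+Cj^{-2})\Gamma_{j-1}+Cj^4,\qquad
\Theta_j\le(1+Cj^{-2})\Theta_{j-1}+C2^{-j}(j^4+\Gamma_{j-1})^2 .
$$

So $\Gamma_j\le C(j+1)^5$ and $\Theta_j\le C$. The confining term has a block-diagonal Hessian of norm at most $\max_j1/W_j\le C$. ∎

Call a node *finished* at $z$ if $s>4$ at every node of its rightmost descending path, including itself and the leaf. A finished node of height $j$ has $f_a\le U_{j+1}$.

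**Lemma A.6.** *If the root is unfinished at $z$, then $\|\nabla\Phi(z)\|\ge1/5$.*

**Proof.** We first claim that every unfinished $a$ has a descendant $a'$, possibly itself, of some height $i$, such that

$$
s_{a'}\le4,\qquad\nabla_{z_i}f_a=-\gamma W_i\nabla_{z_i}s_{a'}\quad\text{for some }\gamma\ge1 .
$$

This is clear for a leaf. For a node of height $j\ge1$, the children do not depend on $z_j$, and $s_a$ depends only on $z_j$. There are three cases.

- If $s_a>4$, the right child is unfinished, $\partial_x\Psi_j=0$ and $\partial_y\Psi_j=1$. Use induction on the right child.
- If $s_a<2$ and the left child is unfinished, then $\partial_x\Psi_j\ge1$ and $\partial_y\Psi_j=0$. Use induction on the left child.
- Otherwise $s_a\le4$, and either $s_a\ge2$ or $f_{a0}\le U_j$. Then $\partial_s\Psi_j\le-W_j$, and we take $a'=a$.

Apply the claim to the root. Write $v=v_{a'}$, $\rho=\rho(z_i/W_i)$ and $s=\langle v,\rho\rangle\le4$. Block $i$ of $\nabla\Phi$ is $G=\rho-h(v-s\rho)$, where $h=\gamma\sqrt{1-\|\rho\|^2}$. Thus

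$$
\langle G,\rho\rangle=\|\rho\|^2-hs(1-\|\rho\|^2),\qquad-\langle G,v\rangle=h(\|v\|^2-s^2)-s .
$$

If $\|\rho\|^2\le\frac12$, the second quantity is at least $32/\sqrt2-4>2$. Now suppose $\|\rho\|^2>\frac12$. If $s\le0$ or $h\le\frac18$, the first quantity is at least $\frac14$. Otherwise the second is at least $48/8-4=2$. Since $\|\rho\|\le1$ and $\|v\|\le10$, the lemma follows. ∎

Order the nodes recursively: left subtree, node, right subtree. For a leaf $t$, call an ancestor *pending* if $t$ lies in its left subtree. Pending ancestors come after $t$ in this order. Let $\omega_t(z)\in[0,1]$ be the product of $\phi(s_a-3)$ over the other ancestors.

**Lemma A.7.** *At least half of the leaves, called good, have the following property. If $s\le1$ at $t$ and at all its pending ancestors, then $\|\nabla\Phi(z)\|\ge1/5$ and*

$$
\Phi(z)=\alpha_t(z)-6\,\omega_t(z)\,s_t(z), \tag{10}
$$

*where $\alpha_t$ and $\omega_t$ involve only vectors preceding $t$. The set of good leaves does not depend on the vectors.*

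**Proof.** Let $E_j=V_j+6\sum_{1\le i<j}W_i$. Call $t$ good if $18(k+1)\ge E_j$ for each pending ancestor. Here $j$ is the height of that ancestor, and $k$ counts the leaves to the right of $t$ in its left subtree. A node of height $j$ excludes fewer than $E_j/18$ leaves. So the excluded fraction is at most

$$
\frac1{18}\sum_{j\ge1}2^{-j}E_j=\frac1{18}\sum_{j\ge1}\big(j^{-2}+6j^{-4}\big)<\frac12 .
$$

Go up from a good leaf $t$. We maintain the bound $f_a\ge54+120k$, where $k$ counts the leaves below $a$ to the right of $t$. It holds at $t$.

At a non-pending ancestor, $\Psi_j\ge y$, so the bound persists. Moreover, $\Psi_j$ is affine in $y$ with slope $\phi(s_a-3)$, and its coefficients involve only vectors preceding $t$.

At a pending ancestor, $x\ge54+120k\ge36+E_j=U_j+V_j$. Since $s_a\le1$, we get $\Psi_j=x+H_{j-1}+20W_j$. The bound persists because $H_{j-1}\ge120\cdot2^{j-1}$.

This proves (10). The highest pending ancestor, or $t$ itself if there is none, lies on the rightmost path. So the root is unfinished, and Lemma A.6 applies. ∎

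### A.4 Proof of Theorem 3.2

**The instance.** Let $p=m+Jm'$ with $m\ge p/2$. Put $\ell=10C_\Phi\epsilon/L$ and

$$
f(\theta)=10\epsilon\ell\,\Phi(z),\qquad z=\theta/\ell .
$$

By Lemma A.5, Assumption 3.2 holds if $1420\,\epsilon\ell\,2^J\le D$. Under the conditions of Lemma A.7, $\|\nabla f\|\ge2\epsilon$.

Draw all vectors independently. Internal vectors are uniform on the sphere of radius 9. For a leaf, $v_t=9g_t/\sqrt m$ with $g_t\sim N(0,I_m)$.

Let $\tau'=540\epsilon\ell/\sqrt m$, so that $\tau\le\tau'\le C\tau$. Take a channel with $\bar\sigma=\sigma/\tau'$ and $\bar b\le b/\tau'$ that resists for $M\ge1$ rounds. Give each leaf an independent copy of it.

**The device.** On a query, descend from the root, turning right exactly when $s_a(z)>3$. At the leaf $t$ so reached, submit $u=-\omega_t(z)\rho(z_0/W_0)$ to its channel and obtain $Y$. Return

$$
f(\theta)+\tau'\big(Y-\langle g_t,u\rangle\big).
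$$

This device satisfies Assumption 3.1, and it is static if the channel is.

**An auxiliary run.** Let the algorithm keep querying its output after it stops. Maintain a pointer, initially at the first good leaf. At each query, advance the pointer through the good leaves as long as its current leaf $t$ has $s_t(z)>1$. Stop if no good leaf remains. Otherwise answer as the device does, except that $\Phi$ is computed from (10) and the descent turns left at the pending ancestors of $t$.

If this descent reaches $t$, the answer is $10\epsilon\ell\,\alpha_t(z)+\tau'Y$. If not, then $\omega_t(z)=0$ and the descent ends at an earlier leaf. So the answer involves $g_t$ only through its channel, and it involves no later vector.

When the pointer arrives at $t$, neither $g_t$ nor its channel has been used. From then on the algorithm is a player in the guessing game, with $w_k=\rho(z_0/W_0)$. The pointer leaves exactly when this player wins. With conditional probability at least $\frac12$, at least $M$ queries are therefore answered at $t$. If the pointer stays at a leaf forever, count this event as occurring for all later leaves too.

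There are at least $2^J/2$ good leaves. By comparison with a binomial variable, with probability at least $\frac12$ the auxiliary run answers at least $Q'=\lceil2^JM/4\rceil$ queries.

**Comparison with the true run.** Given the auxiliary run so far and the pointer position, all later vectors retain their prior law. Consider the event that a pending ancestor has $s_a>1$ at one of the first $Q'$ queries, or that some leaf vector has norm outside $[8,10]$. By (F2), its probability is at most

$$
2JQ'e^{-m'/C}+2^{J+1}e^{-m/C}. \tag{11}
$$

Outside this event, Lemma A.7 shows that the two runs agree on those of the first $Q'$ queries that are answered.

Suppose (11) is at most $\frac18$. Then some fixed admissible choice of vectors gives $\|\nabla f\|\ge2\epsilon$ at all of the first $Q'$ queries, with probability at least $\frac38$. An algorithm with fewer than $Q'$ evaluations then has $\mathbb E\|\nabla f(\hat\theta)\|^2\ge\frac32\epsilon^2$. So at least $2^JM/4$ evaluations are needed.

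**Parameters.** The hypothesis $\epsilon^2\ge Lb/4$ means $\lambda\le16p$. Put $\bar b^2=\lambda/C_1$, with an absolute $C_1$ so large that $\bar b\le b/\tau'$ and $\bar b^2\le c_0p$. Note that $A/C\le1+\bar\sigma^2\le A$.

Let $M$ be the integer part of the bound in case (a), (b) or (c) of Lemma A.4. For large $C_*$ we have $m\ge1/c_0$ and $M\le p^2Ae^{c_0p/4}\le e^{c_0m}$, so the lemma applies. If $M=0$ in case (b), then $Ae^{\bar b^2/4}\le C$, and the bound sought from (b) follows from case (c). Otherwise we distinguish two situations.

*Case (c), or $\bar b^2\le8\log T$.* Here $M\le(pTA)^2$. Take the largest $J$ allowed by $D$, so that $T/C\le2^J\le T$ and $J\ge1$. Put $m'=\lfloor p/(2J)\rfloor$. The dimension hypothesis gives $m'\ge\sqrt{C_*p}/4$ and $\log(2JQ')\le C\sqrt p$. So (11) is at most $\frac18$ for large $C_*$, and $TM/C$ evaluations are needed.

*Cases (a) and (b) with $\bar b^2>8\log T$.* Take $J=0$ and $m=p$. Then (11) is at most $\frac18$, and $M/4$ evaluations are needed. The factor $T$ is recovered from $e^{\bar b^2/4}\ge Te^{\bar b^2/8}$.

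Cases (a), (b) and (c) thus give, respectively,

$$
Q_{\rm drift}\ge\frac{TpAe^{\bar b^2/8}}C,\qquad Q_{\rm stat}\ge\frac{TAe^{\bar b^2/8}}C,\qquad Q_{\rm stat}\ge\frac{Tp(A+\lambda)}C .
$$

The first bound is part 2. The average of the other two is part 1. ∎

### A.5 Proof of Proposition 3.3

Put $a=4\epsilon^2/(Lp)$ and $\omega=\sqrt{L/a}$, and draw independent uniform phases $\varphi_j$. Rotate qubit $j$ from $|0\rangle$ about the $Y$ axis by the angle $\omega\theta_j+\varphi_j$, and measure $a\sum_jZ_j$. The objective is

$$
f(\theta)=a\sum_{j=1}^p\cos(\omega\theta_j+\varphi_j).
$$

It satisfies Assumption 3.2, with $|f|\le4\epsilon^2/L$ and $\|\nabla f\|^2\le4\epsilon^2$. At every fixed point, $\mathbb E\|\nabla f\|^2=2\epsilon^2$.

The device returns $0$ when $|f|\le b$, and $f$ otherwise. If $\epsilon^2\le Lb/4$, it always returns $0$, so no budget suffices.

In general, Hoeffding's inequality gives $\Pr(|f(\theta)|>b)\le2e^{-\lambda/32}$ at each fixed $\theta$. Comparing with the run in which all $Q$ answers are zero gives

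$$
\mathbb E\|\nabla f(\hat\theta)\|^2\ge2\epsilon^2-8\epsilon^2Qe^{-\lambda/32}.
$$

This exceeds $\epsilon^2$ when $Q<e^{\lambda/32}/8$. ∎
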